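# On the Bit Complexity of Parallel Restarted Learning with All-Reduce

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serverless training saves communication by taking $K$ local steps between restarts and by quantizing the messages summed by All-Reduce (AR). For two basic tasks, we determine how these savings interact when the local computation and the encoding are arbitrary. In our model, $M$ workers know the loss, hold $K$ i.i.d. samples between restarts, keep no other private data, and learn the exact sum of their messages. The number $K$ is fixed. The first task is to compute, to accuracy $\varepsilon$, one linear prediction of the minimizer of a sufficiently smooth, strongly convex objective. In high dimension and for samples of logarithmic length, the optimal number of bits per worker is
$$\widetilde\Theta\left(\frac1{M\varepsilon^2}+\varepsilon^{-2/(K+2)}\right).$$
The second task is to find the best model in a finite class when its advantage $\varepsilon$ dominates all others in $\ell_p$ norm. If $p\le 2K$, polylogarithmically many bits suffice, given polynomially many workers. If $p>2K$, some classes of polynomial size require $\Omega(\varepsilon^{-2})$ bits for every number of workers. One more local step can therefore reduce communication exponentially. If the workers also gossip within neighbourhoods of a fixed size $\Gamma$ between restarts, both results hold with $K\Gamma$ in place of $K$.

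**Keywords:** Distributed Machine Learning · Local Steps · Quantization · Communication Complexity.

## 1 Introduction

Distributed learning uses many workers to solve a stochastic problem
$$\min_x\; F(x)=\mathbb E_{\xi\sim D}\,[f(x,\xi)]. \tag{1}$$
We take the data distribution $D$ to be the same for all workers. In the All-Reduce (AR) paradigm, the workers learn the sum of their messages, and the traffic per worker is proportional to the length of that sum. Secure aggregation in federated learning offers the same interface [7]. In the Gossip paradigm, workers exchange messages with their neighbours.

Two techniques reduce the traffic. Parallel restarted (PR) methods let each worker process $K$ samples before all workers restart from a common state [28]. Quantization shortens each message [2]. Wu et al. [27] combine the two in Quantized-PR-SGD and study whether the combination retains linear speedup under both paradigms.

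Behind their work lies a more basic question: *how many bits can a local step save?* If one counts rounds with unrestricted messages, $K$ local steps save at most a factor $K$, because the workers could publish their states after every step. This suggests that restarting saves one factor and quantization saves another.

We show that this picture fails when bits are counted. A sum cannot cheaply bring together samples held by different workers, whereas a local step can. The number of local steps therefore limits how far the messages can be compressed.

For fixed $K$, and for workers that keep no private data across restarts, the contributions are as follows.

- **An exact exponent.** For sufficiently smooth, strongly convex instances of (1), we determine the cost of computing one linear prediction of the optimal model. In high dimension and for samples of logarithmic length, it is $1/(M\varepsilon^2)+\varepsilon^{-2/(K+2)}$ up to a logarithmic factor. The lower bound allows every encoding, unlimited computation, and any number of workers and rounds.
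- **A sharp threshold for training.** For finite model classes, $K$ local steps move the barrier for sketching from $\ell_2$ to exactly $\ell_{2K}$. There are problems on which $K$ steps do essentially no better than publishing the raw samples, while $K+1$ steps and polynomially many workers need polylogarithmically many bits.
- **The value of Gossip.** Suppose that $g$ Gossip exchanges are allowed between restarts, on a graph whose balls of radius $g$ have a fixed size $\Gamma$. Then the upper and lower bounds both hold with $K\Gamma$ in place of $K$.

Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 treat AR and Gossip, and Section 6 concludes. All proofs are in Appendix A.

## 2 Related Work

**Local steps and compression** Convergence bounds for their combination appear in [6,27], and local SGD is compared with minibatch SGD in [26]. The lower bounds of [16,23] concern specified classes of compressors and gradient methods. Information-theoretic bounds such as [8] charge for each worker's message separately, whereas AR charges only for the sum.

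**Statistical queries** Feldman and Ghazi [13] prove that statistical queries on $K+1$ samples are exponentially stronger than queries on $K$ samples. This is the closest earlier hierarchy. It concerns answers perturbed within a tolerance, and its hard classes can be learned from a few raw samples. Abbe et al. [1] show that sufficiently precise minibatch gradients escape such lower bounds. Our protocols obtain exact sums and may publish raw samples.

**Estimating functionals** Our first algorithm uses higher-order bias correction around a pilot estimate, as in Robins et al. [21]. For bias correction in distributed learning, see [29]. Gopalan et al. [14] study two parties estimating a bilinear expectation, and give a debiasing protocol with matching lower bounds. Their problem is the closest analogue of our case $K=1$. Our moment estimate uses differentiation in the distribution, as in [11].

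**Sketching** Linear sketches find $\ell_2$ heavy hitters cheaply [3,10] and are used to compress gradients [17]. Polynomial lower bounds begin at $p>2$ [5]. Our second algorithm combines these sketches with the amplification of correlations by powers, which is familiar from Valiant [24].

**Communication complexity** We use asymmetric rectangles [18], together with hypercontractivity as in lower bounds for near neighbour search [20]. Our anti-concentration lemma is a tensor analogue of arguments for Gap Hamming Distance [9,22]. The number-on-the-forehead simulation in Proposition 1 follows Håstad and Goldmann [15].

## 3 Preliminary

### 3.1 Restarted Protocols

Each of $M$ workers holds $K$ independent samples from $D$. A *$K$-restarted protocol* is a sequence of AR calls. The results of earlier calls form the *history*, which everyone knows. Random coins are shared. A call has three steps.

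- **Step 1:** Using the history and the coins, the protocol chooses a format $(k,c)$ of positive integers. It may also order a restart, in which all workers replace their samples by fresh ones.
- **Step 2:** Each worker computes a message in $(\mathbb Z/2^c\mathbb Z)^k$. This may be any function of its identity, its current samples, the history and the coins.
- **Step 3:** The sum of the messages is appended to the history.

The decision to stop and the output depend on the history and the coins. The *cost* is the largest possible total of $kc$ over the calls. On a spanning tree of bounded degree, this is the traffic per worker up to a constant.

The protocol may depend on the loss, but not on $D$. It *solves* a task if it succeeds with probability at least $2/3$ for every admissible $D$.

The AR algorithm of [27] is such a protocol. With $s$ quantization levels and 32-bit norms, its sum is represented exactly by $O(\log(2sM))$ bits per coordinate. A protocol can also publish individual messages, by giving each sender its own slot.

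### 3.2 A Two-Party View

Let $I$ be a finite set with $|I|\ge3$. For $y\in\{\pm1\}^I$, let $D_y$ be the law of the labelled example $(i,y_i)$ with $i$ uniform in $I$. The next lemma removes the number of workers from the problem.

**Lemma 1.** *For each value of a parameter $T$, take a $K$-restarted protocol of cost at most $B$, where $B\ge1$, and run it on $D_y$. Fix the coins and the inputs $i$ of all samples. Put $a=2(2|I|)^KB$.*

*Then the pairs $(T,y)$ can be partitioned into rectangles $\mathcal A\times\mathcal B$ on which the history is constant. Each $y$ meets at most $2^a$ rectangles, and each $T$ meets at most $2^B$.*

*Consequently, if $T$ and $y$ are independent, then with probability at least $0.98$ their rectangle satisfies*
$$\Pr(T\in\mathcal A)\ge 2^{-a}/100,\qquad \Pr(y\in\mathcal B)\ge 2^{-B}/100. \tag{2}$$

We will choose losses that contain many more than $a$ bits of relevant information.

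### 3.3 Notation

- $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a multilinear map. $\|\cdot\|_p$ is the $\ell_p$ norm.
- $\delta_\xi$ is the point mass at $\xi$. For a signed measure $Q$, $F_Q=\sum_\xi Q(\xi)f(\cdot,\xi)$.
- $\nabla^j$ differentiates in the model $x$, and $\partial^j$ differentiates in the distribution $Q$.
- $A[\Delta^j]$ abbreviates $A[\Delta,\dots,\Delta]$.
- Constants may depend on the fixed parameters $K,L,q,p,\Gamma$ and on nothing else.

## 4 Bit Complexity in the AR Paradigm

### 4.1 Predicting with the Optimal Model

Let samples be strings of $\ell$ bits, and let $x\in\mathbb R^d$.

**Assumption 1.** For fixed $L\ge3$ and $q\ge3K+7$, every $f(\cdot,\xi)$ satisfies:

1. *Strong convexity:* it is $1$-strongly convex, and $\|\nabla f(0,\xi)\|\le1$.
2. *Smoothness:* it is $C^q$, and $\|\nabla^jf(x,\xi)\|\le L$ for all $x$ and $2\le j\le q$.

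For a known unit vector $v$, write
$$x(Q)=\arg\min F_Q,\qquad \theta(Q)=\langle v,x(Q)\rangle .$$
The *prediction task* is to estimate $\theta(D)$ within $\varepsilon$, for every $D$. Examples are one coefficient of the optimal model and the output of a linear model at a test point.

The algorithm publishes $n$ samples and expands $\theta$ around their empirical distribution $\widehat D$. The term of order $j$ has size $n^{-j/2}$. A worker with $K$ samples can estimate all terms up to order $K$ without bias. The term of order $K+1$ splits into inner products of terms of lower order, which can be sketched.

To describe the splitting, evaluate all derivatives of the loss at $x(Q)$. Put $z=(\nabla^2F_Q)^{-1}v$ and
$$X(Q)[\Delta]=-(\nabla^2F_Q)^{-1}\nabla F_\Delta,$$
$$Y(Q)[\Delta]=-\nabla^3F_Q\big[z,X(Q)[\Delta],\cdot\big]-2\nabla^2F_\Delta\,z .$$
Differentiating $\nabla F_Q(x(Q))=0$ once gives $\partial x=X$. Differentiating it twice gives
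$$\partial^2\theta(Q)[\Delta,\Delta]=\langle X(Q)[\Delta],Y(Q)[\Delta]\rangle. \tag{3}$$
Let $X_j=\partial^{j-1}X(\widehat D)$ and $Y_j=\partial^{j-1}Y(\widehat D)$. Both are $j$-linear maps.

**Algorithm 1: Restarted expansion with sketching**

- **(Pilot):** Publish $n$ samples and form $\widehat D$. Draw a shared $n\times d$ matrix $S$ with independent uniform entries $\pm n^{-1/2}$.
- **(Compute):** After a restart, a worker sets $\Delta_k=\delta_{\xi_k}-\widehat D$. It computes
$$\alpha=\sum_{j=1}^K\frac{\partial^j\theta(\widehat D)[\Delta_1,\dots,\Delta_j]}{j!},$$
and, for $j\le K$, the vectors $U_j=X_j[\Delta_1,\dots,\Delta_j]$ and $V_j=Y_j[\Delta_1,\dots,\Delta_j]$.
- **(Quantize):** Round $\alpha$, $SU_j$ and $SV_j$ to multiples of $n^{-K-2}$.
- **(Aggregate):** Average $n^{K+2}$ independent copies of $\alpha$ and $n^{K+1}$ independent copies of the sketches, with up to $M$ copies per call.
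- **(Output):** With bars denoting averages, return
$$\widehat\theta=\theta(\widehat D)+\bar\alpha+\frac1{(K+1)!}\sum_{j=1}^K\binom{K-1}{j-1}\langle S\bar U_j,S\bar V_{K+1-j}\rangle .$$

**Theorem 1.** *Under Assumption 1, for all $d,M\ge1$ and $\varepsilon\le1/2$, Algorithm 1 with $n=\lceil C\varepsilon^{-2/(K+2)}\rceil$ solves the prediction task. It uses $O(\varepsilon^{-2})$ samples and has cost*
$$O\left(\Big(\frac1{M\varepsilon^2}+\varepsilon^{-2/(K+2)}\Big)\Big(\ell+\log\frac1\varepsilon\Big)\right).$$

**Theorem 2.** *Let $\varepsilon$ be sufficiently small, $d\ge\varepsilon^{-2/(K+2)}$ and $\ell\ge\log_2(1/\varepsilon)$. For every $M$, there are a loss satisfying Assumption 1 and a unit vector $v$ such that every $K$-restarted protocol solving the prediction task has cost*
$$\Omega\left(\frac1{M\varepsilon^2}+\varepsilon^{-2/(K+2)}\right).$$

**Corollary 1.** *Under the conditions of Theorem 2, if $\ell=O(\log(1/\varepsilon))$, the optimal worst-case cost is $1/(M\varepsilon^2)+\varepsilon^{-2/(K+2)}$ up to a factor $O(\log(1/\varepsilon))$.*

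**Linear Speedup** Up to logarithms, the cost falls in proportion to $1/M$ until $M\approx\varepsilon^{-2(K+1)/(K+2)}$. Further workers do not help.

**Effect of $K$** The floor is $\varepsilon^{-2/3}$ for $K=1$, $\varepsilon^{-1/2}$ for $K=2$, and $\varepsilon^{-1/3}$ for $K=4$. When $q\ge3K+10$, going from $K$ to $K+1$ saves a polynomial factor on the same class of losses.

The hard loss in Theorem 2 is random. A polynomial floor already appears in an explicit least-squares problem.

**Proposition 1.** *For sufficiently small $\varepsilon$, there is an explicit ridge regression problem satisfying Assumption 1 whose prediction task costs $\Omega(\varepsilon^{-2/(2K+3)})$ for every $M$.*

### 4.2 Training over a Finite Class

We now ask for the optimal model itself. Let the model $h$ range over $\{0,\dots,H-1\}$, with $H\ge2$, and let $f(h,\xi)\in\{\pm1\}$. Write $\mu_h=-F(h)$. In classification, $\mu_h$ is the correlation of $h$ with the label.

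**Assumption 2.** There is a model $h^*$ with
$$\mu_{h^*}\ge\varepsilon,\qquad \Big(\sum_{h\ne h^*}|\mu_h|^p\Big)^{1/p}\le\varepsilon/4 .$$

The *training task* is to output $h^*$ for every $D$ satisfying Assumption 2. Equivalently, it is to solve (1) with excess risk at most $\varepsilon/2$.

**Algorithm 2: Restarted power iteration with sketching**

- **(Pull):** Restart from a shared, uniformly random $w\in\{\pm1\}^H$.
- **(Compute):** For $k=1,\dots,K$, set $w_h\leftarrow-f(h,\xi_k)w_h$. This is an SGD step of size one on $\frac12\sum_h(1+f(h,\xi_k))w_h^2$.
- **(Aggregate):** For each binary digit $t$ of the model index, average $\sum_{h:h_t=1}w_h$ over $M_0=\lceil64H\varepsilon^{-2K}\rceil$ workers.
- **(Output):** Guess $h^*_t=1$ if this average exceeds $\varepsilon^K/2$ in absolute value. Repeat independently $O(\log\log(4H))$ times and take majorities.

**Theorem 3.** *Fix $K\ge1$ and $p\ge1$, and let $\varepsilon\le1/2$.*

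*(a) If $p\le2K$ and $M\ge M_0$, Algorithm 2 solves the training task for every loss at cost $O(\log^3(H/\varepsilon))$.*

*(b) If $p>2K$ and $\varepsilon$ is sufficiently small, then for every $M$ there is a loss for which every $K$-restarted protocol solving the training task has cost $\Omega(\varepsilon^{-2})$. This loss has $H\le\varepsilon^{-O(1)}$ and $\ell=O(\log(1/\varepsilon))$.*

**Tightness** A single worker can publish $O(\varepsilon^{-2}\log H)$ samples and solve the task by empirical risk minimization. In case (b), no number of workers improves on this by more than logarithmic factors.

**Effect of $K$** Take $p=2K+2$. On the loss from (b), $K$ local steps need $\Omega(\varepsilon^{-2})$ bits. With polynomially many workers, $K+1$ steps need $O(\log^3(1/\varepsilon))$ bits.

## 5 Extension: Restarted Protocols with Gossip

Gossip can bring samples of different workers together, as Colin et al. [12] use for pairwise statistics. We now measure what this is worth.

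Place the workers on a graph. Between consecutive restarts, allow $g$ synchronous exchanges of arbitrary messages between neighbours, in addition to the AR calls. A restart erases the messages received from neighbours. The cost now also includes the largest total traffic on a link.

**Assumption 3.** Every ball of radius $g$ contains exactly $\Gamma$ workers, where $\Gamma$ is fixed.

**Theorem 4.** *Under Assumption 3, Theorems 1–3 hold for these protocols with $K$ replaced by $K\Gamma$ throughout, including in Assumption 1. In Theorem 3(a), the required number of workers is multiplied by $\Gamma^2$, and the cost increases by $O(\ell\log H)$. The lower bounds hold even if the Gossip exchanges are free.*

**Effect of Topology** On a long ring, the floor for prediction is $\varepsilon^{-2/(K(2g+1)+2)}$. The graph enters through the size of its balls, and its spectral gap plays no role.

**Comparison with AR** Take $K=1$ and $p=4$ in the training task. AR alone needs $\Omega(\varepsilon^{-2})$ bits on the hard loss. On a ring of polynomially many workers, one exchange per restart reduces this to $O(\log^3(1/\varepsilon))$.

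## 6 Conclusion

For restarted workers that communicate by sums, the number of local samples determines the communication exponent for smooth prediction. It also determines the exact $\ell_p$ threshold for training over a finite class.

The results are for fixed $K$, and their constants grow quickly with $K$. They do not cover workers that accumulate private state, as in error feedback or the Gossip algorithm of [27]. They also do not give the cost of finding a stationary point of a general non-convex objective.

## A Supplementary Materials: Proofs

### A.1 Proof of Lemma 1

Alice knows $T$ and Bob knows $y$. They simulate the protocol one call at a time.

Alice knows the history, and hence the format $(k,c)$ and the current inputs of every worker. For $\mathbf i\in I^K$ and $\mathbf b\in\{\pm1\}^K$, let $\tau(\mathbf i,\mathbf b)$ be the sum of the messages that the workers with inputs $\mathbf i$ would send if their labels were $\mathbf b$.

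She sends the format in unary, using at most $4kc$ bits, and the table $\tau$, using $(2|I|)^Kkc$ bits. Bob replies with
$$\sum_{\mathbf i\in I^K}\tau\big(\mathbf i,(y_{i_1},\dots,y_{i_K})\big).$$
This is the result of the call, and it takes $kc$ bits.

The pairs producing a given complete transcript form a rectangle. For fixed $y$, the transcript is determined by a string from Alice of length at most $((2|I|)^K+4)B$. There are at most $2^a$ such strings. For fixed $T$, Bob's complete reply strings are prefix-free and have length at most $B$, so there are at most $2^B$ of them.

For fixed $y$, the rectangles violating the first inequality in (2) therefore have total probability at most $0.01$. The same argument with $T$ fixed handles the second inequality. ∎

### A.2 Proof of Theorem 1

Call a multilinear map on signed measures *bounded* if its value has norm at most a constant times the product of the $\ell_1$ norms of its arguments.

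**Lemma 2.** *Uniformly over probability distributions $Q$, the maps $\partial^j\theta(Q)$ are bounded for $j\le q-1$. The maps $\partial^jX(Q)$ and $\partial^jY(Q)$ are bounded for $j\le q-3$.*

*Proof.* Strong convexity gives $\|x(Q)\|\le1$ and $\|(\nabla^2F_Q)^{-1}\|\le1$. At $x(Q)$ we therefore have $\|\nabla^iF_\Delta\|\le(L+1)\|\Delta\|_1$ for $1\le i\le q$. By the implicit function theorem, $x(Q)$ is $C^{q-1}$ near the simplex.

Differentiation in a direction $\Delta'$ acts on the factors as follows:
$$\nabla^iF_\Delta\mapsto\nabla^{i+1}F_\Delta\big[X[\Delta']\big],\qquad
\nabla^iF_Q\mapsto\nabla^iF_{\Delta'}+\nabla^{i+1}F_Q\big[X[\Delta']\big],$$
and $A^{-1}\mapsto-A^{-1}(\partial A)A^{-1}$ for $A=\nabla^2F_Q$.

Each derivative is thus a sum of boundedly many compositions of these multilinear maps. No traces occur, so the bounds do not depend on $d$. The highest derivative of $f$ has order $j+1$ in $\partial^j\theta$, and order at most $j+3$ in $\partial^jX$ and $\partial^jY$. ∎

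**Lemma 3.** *Let $A(Q)$ be a $k$-linear map with values in a Euclidean space. Suppose that $\partial^jA(Q)$ is bounded for $j\le2k$, uniformly on the simplex. Let $\widehat D$ be the empirical distribution of $n$ samples from $D$, and let $\Delta=D-\widehat D$. Then*
$$\mathbb E\,\|A(\widehat D)[\Delta^k]\|^2=O(n^{-k}).$$

*Proof.* Write $\Delta=n^{-1}\sum_ie_i$, where the $e_i=D-\delta_{\xi_i}$ are independent and centred, with $\|e_i\|_1\le2$. For $\mathbf i\in[n]^{2k}$, put
$$G_{\mathbf i}(Q)=\big\langle A(Q)[e_{i_1},\dots,e_{i_k}],\,A(Q)[e_{i_{k+1}},\dots,e_{i_{2k}}]\big\rangle .$$
The expectation in the lemma is $n^{-2k}\sum_{\mathbf i}\mathbb EG_{\mathbf i}(\widehat D)$.

Let $J$ be the set of indices occurring exactly once in $\mathbf i$, and let $s=|J|$. For $J'\subseteq J$, the distribution $\widehat D^{J'}=\widehat D+n^{-1}\sum_{i\in J'}e_i$ does not depend on the samples indexed by $J'$. By multilinearity, $\mathbb EG_{\mathbf i}(\widehat D^{J'})=0$ whenever $J'\ne\emptyset$. Hence
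$$\mathbb EG_{\mathbf i}(\widehat D)=\mathbb E\sum_{J'\subseteq J}(-1)^{|J'|}G_{\mathbf i}(\widehat D^{J'}).$$

The sum is an $s$-fold finite difference within the simplex, with steps $e_i/n$. It is therefore $O(n^{-s})$. A tuple with $s$ such indices has at most $k+s/2$ distinct entries, so there are $O(n^{k+s/2})$ of these tuples. Summing over $s$ proves the claim. ∎

**Main Proof of Theorem 1.** Write $Z=O_P(b)$ if, for each $\delta>0$, there is a constant $C_\delta$ with $\Pr(\|Z\|>C_\delta b)\le\delta$. Put $\Delta=D-\widehat D$, $u_j=X_j[\Delta^j]$ and $v_j=Y_j[\Delta^j]$.

*Expansion.* The remainder of the Taylor expansion of $\theta(D)$ around $\widehat D$, taken through order $K+1$, is
$$\int_0^1\frac{(1-t)^{K+1}}{(K+1)!}\,\partial^{K+2}\theta\big((1-t)\widehat D+tD\big)[\Delta^{K+2}]\,dt .$$
Since $3(K+2)\le q-1$, Lemmas 2 and 3 apply to $A(Q)=\partial^{K+2}\theta((1-t)Q+tD)$, uniformly in $t$. The remainder thus has $L^2$ norm $O(n^{-(K+2)/2})$.

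Differentiating (3) another $K-1$ times identifies the term of order $K+1$. We obtain
$$\begin{aligned}\theta(D)={}&\theta(\widehat D)+\sum_{j=1}^K\frac{\partial^j\theta(\widehat D)[\Delta^j]}{j!}\\&+\frac1{(K+1)!}\sum_{j=1}^K\binom{K-1}{j-1}\langle u_j,v_{K+1-j}\rangle+O_P(n^{-(K+2)/2}).\end{aligned} \tag{4}$$
The same lemmas give $u_j,v_j=O_P(n^{-j/2})$.

*Sampling.* Given the pilot, the $\Delta_k$ are independent with mean $\Delta$. Thus $\alpha$ is a bounded unbiased estimate of the first sum in (4). Likewise, $U_j$ and $V_j$ are bounded unbiased estimates of $u_j$ and $v_j$.

The error of $\bar\alpha$ is therefore $O_P(n^{-(K+2)/2})$, and the errors of $\bar U_j$ and $\bar V_j$ are $O_P(n^{-(K+1)/2})$. Both $j$ and $K+1-j$ are at least one, so
$$\langle\bar U_j,\bar V_{K+1-j}\rangle-\langle u_j,v_{K+1-j}\rangle=O_P(n^{-(K+2)/2}).$$

*Sketching.* For fixed vectors $u,u'$, expanding the square gives
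$$\mathbb E\big(\langle Su,Su'\rangle-\langle u,u'\rangle\big)^2\le2\|u\|^2\|u'\|^2/n .$$
The matrix $S$ is independent of the samples, and $\|\bar U_j\|\,\|\bar V_{K+1-j}\|=O_P(n^{-(K+1)/2})$. Sketching therefore adds an error $O_P(n^{-(K+2)/2})$.

*Quantization.* The averages $\bar\alpha$, $S\bar U_j$ and $S\bar V_j$ are $O_P(1)$. Rounding changes each by at most $n^{-K-3/2}$ in norm, which has a smaller effect than the errors above. In units of $n^{-K-2}$, the total sums are integers of size $O_P(n^{2K+4})$. Their residues modulo $2^c$, with $c=O(\log n)$, determine them with probability at least $0.99$.

Altogether, $|\widehat\theta-\theta(D)|\le C'n^{-(K+2)/2}\le\varepsilon$ with probability at least $2/3$, provided $C$ is large.

*Cost.* The algorithm uses $O(n^{K+2})=O(\varepsilon^{-2})$ samples. Its cost is at most
$$n\ell+c\lceil n^{K+2}/M\rceil+2Knc\lceil n^{K+1}/M\rceil,$$
which is within the stated bound. ∎

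### A.3 Proof of Theorem 2

Put $r=K+1$. For $y=(y_1,\dots,y_r)\in(\{\pm1\}^n)^r$, define the unit vector
$$y^\otimes=n^{-r/2}\,y_1\otimes\cdots\otimes y_r .$$
Let $y$ be uniform, and let $T$ be an independent standard Gaussian tensor in $(\mathbb R^n)^{\otimes r}$. Put $N=\lfloor2^{-r-2}n^r\rfloor$.

The first lemma is a simple case of concentration for random tensors [25]. We include a proof.

**Lemma 4.** *If $\Pi$ is an orthogonal projection of rank at most $N$, then*
$$\Pr\big(\|\Pi y^\otimes\|^2\ge3/4\big)\le\exp(-2^{-r-2}n).$$

*Proof.* Let $0\preceq A\preceq \mathrm{Id}$ and $0\le\lambda\le1/4$. Let $\sigma$ be a uniform sign vector and $\zeta$ an independent standard Gaussian vector. Then
$$\mathbb Ee^{\lambda\sigma^\top A\sigma}=\mathbb Ee^{\sqrt{2\lambda}\langle\zeta,A^{1/2}\sigma\rangle}\le\mathbb Ee^{\lambda\zeta^\top A\zeta}=\det(\mathrm{Id}-2\lambda A)^{-1/2}\le e^{2\lambda\operatorname{tr}A}.$$

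Put $W_j=\mathbb E[\|\Pi y^\otimes\|^2\mid y_1,\dots,y_j]$. Given $y_1,\dots,y_{j-1}$, we have $nW_j=y_j^\top A_jy_j$, where $0\preceq A_j\preceq\mathrm{Id}$ and $\operatorname{tr}A_j=nW_{j-1}$.

Apply the preceding inequality $r$ times, starting from $\lambda=2^{-r-1}$ and doubling $\lambda$ each time. This gives
$$\mathbb E\exp(2^{-r-1}nW_r)\le\exp(nW_0/2).$$
Since $W_0=\operatorname{rank}(\Pi)/n^r\le2^{-r-2}$, Markov's inequality completes the proof. ∎

Say that $T$ *concentrates on* a set $\mathcal B$ if some interval of length $1/8$ contains $\langle T,y^\otimes\rangle$ for at least half of the $y\in\mathcal B$.

**Lemma 5.** *If $\Pr(y\in\mathcal B)\ge20\exp(-2^{-r-2}n)$, then $T$ concentrates on $\mathcal B$ with probability at most $4\cdot2^{-N}$.*

*Proof.* Draw $N$ independent uniform points of $\mathcal B$. Let $t_1,\dots,t_N$ be the corresponding unit tensors, and put $Z_k=\langle T,t_k\rangle$. Let $E$ be the event that $|Z_k-Z_1|\le1/8$ for all $k$. If $T$ concentrates on $\mathcal B$, then $\Pr(E\mid T)\ge2^{-N}$.

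Now reveal the pairs $(t_k,Z_k)$ in order. By Lemma 4, the distance from $t_k$ to the span of its predecessors is at least $1/2$, except with conditional probability $1/20$. Given $t_k$ and the past, $Z_k$ is Gaussian with standard deviation equal to this distance. For $k\ge2$ it follows that
$$\Pr\big(|Z_k-Z_1|\le1/8\mid\text{past}\big)\le\frac1{20}+\frac{1/4}{\frac12\sqrt{2\pi}}<\frac14 .$$
Thus $\Pr(E)\le4^{-(N-1)}$. Dividing by $2^{-N}$ proves the lemma. ∎

**Lemma 6.** *There is $c_1>0$ such that the following holds for large $n$ and every $M$. A $K$-restarted protocol of cost at most $c_1n$, depending measurably on $T$ and run on $D_y$, estimates $\langle T,y^\otimes\rangle$ within $1/16$ with probability at most $0.53$.*

*Proof.* It suffices to prove this for fixed coins and sample inputs. Apply Lemma 1 with $|I|=rn$ and $B=c_1n$. For small $c_1$,
$$B\le2^{-r-3}n,\qquad a=2(2rn)^KB\le N/2 .$$
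The second inequality uses $r=K+1$.

Consider a rectangle satisfying (2). For large $n$, Lemma 5 applies to $\mathcal B$. Given $T\in\mathcal A$, the probability that $T$ concentrates on $\mathcal B$ is at most $400\cdot2^{a-N}\le0.01$.

For every other $T\in\mathcal A$, the output is constant on $\mathcal B$, so it is accurate on at most half of $\mathcal B$. The total success probability is at most $0.02+0.01+0.5$. ∎

**Main Proof of Theorem 2.** It suffices to prove the two terms separately.

*The first term.* Take $f(x,\xi)=\frac12\|x\|^2-\xi x_1$ with $\xi=\pm1$, and let $v=e_1$. The protocol must distinguish the means $2\varepsilon$ and $-2\varepsilon$. The divergence per sample is $O(\varepsilon^2)$, so Pinsker's inequality requires $\Omega(\varepsilon^{-2})$ samples. A protocol of cost $B$ makes at most $B$ calls and depends on at most $BKM$ samples. Hence $B=\Omega(1/(M\varepsilon^2))$.

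*The hard loss.* Let $n=\lfloor c_0\varepsilon^{-2/(K+2)}\rfloor$, where $c_0\le1/(2r)$ is chosen below. Round the entries of $T$ to multiples of $n^{-r}$, obtaining $\widetilde T$. The rounding error has Euclidean norm at most $n^{-r/2}$. Since $\widetilde T$ takes countably many values, any choice of protocol based on it is measurable.

A union bound over $1/(2r)$-nets of the $r$ unit spheres shows that $\|\widetilde T\|\le C_r\sqrt n$ with probability at least $0.99$. Call such a tensor *good*.

Write $x=(u_1,\dots,u_r,t)$ with $u_j\in\mathbb R^n$ and $t\in\mathbb R$. Any further coordinates enter only through $\|x\|^2$. Let
$$P(u)=n^{-1/2}\,\widetilde T[u_1,\dots,u_r].$$
Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For the sample with input $(j,i)$ and label $b$, set
$$f(x,(j,i,b))=\|x\|^2-b\,u_{j,i}-\eta\,\chi(\|x\|^2)\,t\,P(u). \tag{5}$$
These $2rn$ samples fit in $\ell$ bits. Unused strings receive the loss $\|x\|^2$.

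For good tensors, the derivatives of $\chi(\|x\|^2)tP(u)$ through order $q$ are bounded by a constant. Choose the constant $\eta$ so that the last term of (5) has these derivatives bounded by $1$. Then Assumption 1 holds with $L=3$. Let $v$ select the coordinate $t$.

*Its minimizer.* Under $D_y$ we have $\|\nabla F(0)\|=(rn)^{-1/2}$, so the minimizer has norm at most $(rn)^{-1/2}$. There $\chi=1$, and the optimality conditions are
$$2u=\frac y{rn}+\eta t\nabla P(u),\qquad 2t=\eta P(u).$$

On this ball, $|P|=O(n^{-r/2})$ and $\|\nabla P\|=O(n^{-(r-1)/2})$. Hence $u$ differs from $y/(2rn)$ by $O(n^{-(2r-1)/2})$. This changes $P$ by $O(n^{-(3r-2)/2})$. Put $\kappa=\frac\eta2(2r)^{-r}$. Since $r\ge2$, we obtain
$$\theta(D_y)=\kappa\,n^{-(K+2)/2}\big(\langle T,y^\otimes\rangle+O(n^{-1/2})\big), \tag{6}$$
uniformly over good tensors and all $y$.

Choose $c_0$ so small that $\varepsilon\le\kappa n^{-(K+2)/2}/32$. By (6), for large $n$ an $\varepsilon$-accurate prediction gives $\langle T,y^\otimes\rangle$ within $1/16$.

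If every good tensor admitted a solving protocol of cost at most $c_1n$, the overall success probability would be at least $0.99\cdot\frac23=0.66$. This contradicts Lemma 6. Some good tensor therefore requires cost $\Omega(n)=\Omega(\varepsilon^{-2/(K+2)})$. ∎

Corollary 1 follows by comparing Theorems 1 and 2.

### A.4 Proof of Proposition 1

We use the following theorem of Babai, Nisan and Szegedy [4]. Let $y\in\{0,1\}^{r\times n}$, and let player $j$ see every row except row $j$. To compute $\sum_i\prod_jy_{j,i}\bmod2$ with shared coins and error at most $1/3$, the $r$ players must broadcast $\Omega(n/4^r)$ bits.

Take $r=K+1$. A sample is $(j,i,y_{j,i})$ with $(j,i)$ uniform. For $x\in\mathbb R^{r\times n}$, with the convention $x_{0,i}=1$, let
$$f(x,(j,i,b))=\tfrac12\|x\|^2+\tfrac b2(x_{j,i}-x_{j-1,i})^2,\qquad v=n^{-1/2}\sum_ie_{r,i}.$$
This is ridge regression, and Assumption 1 holds.

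The objective separates over the columns $i$. If column $i$ of $y$ contains a zero, then $x_{r,i}$ is decoupled from $x_{0,i}$, and its optimal value is $0$.

If the column contains only ones, the optimal $x_{r,i}$ is a known number $\kappa'$. The minimizer is nonnegative, since taking absolute values does not increase $F$. With $\beta=1/(rn)$, the optimality conditions give $(1+2\beta)x_{j,i}\ge\beta x_{j-1,i}$. Hence $\kappa'\ge(\beta/3)^r$, and
$$\theta(D)=\kappa'n^{-1/2}\sum_i\prod_jy_{j,i}.$$
For $n=\lfloor c\varepsilon^{-2/(2K+3)}\rfloor$ with $c$ small, an $\varepsilon$-accurate prediction determines this integer sum.

The players draw all sample inputs with their shared coins. The $K$ inputs of each worker miss some row $j$, so player $j$ can compute that worker's message. Assign each worker to one such player. For every call, each player broadcasts the sum of its assigned messages. A protocol of cost $B$ is thus simulated with $rB$ bits, and $B=\Omega(n)$. ∎

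### A.5 Proof of Theorem 3

**Part (a).** Let $\sigma$ be the initial sign vector. Given $\sigma$, the average for digit $t$ has mean $\sum_{h:h_t=1}\sigma_h\mu_h^K$. Averaged over $\sigma$, one worker's message has second moment at most $H$.

The mean squared difference between the average and $h_t^*\sigma_{h^*}\mu_{h^*}^K$ is therefore at most
$$\sum_{h\ne h^*}\mu_h^{2K}+\frac H{M_0}\le\Big(\frac\varepsilon4\Big)^{2K}+\frac{\varepsilon^{2K}}{64}\le\frac5{64}\varepsilon^{2K}.$$
Here we used $\|\cdot\|_{2K}\le\|\cdot\|_p$.

By Chebyshev's inequality, each guess is wrong with probability at most $5/16$. After $O(\log\log(4H))$ repetitions, all majorities are correct with probability at least $2/3$. Each repetition sums $\lceil\log_2H\rceil$ integers, and each sum has absolute value at most $HM_0$. This gives the stated cost.

**Part (b).** Put
$$n=\big\lceil C_1\varepsilon^{-(2p+4)/(p-2K)}\big\rceil,\qquad H=\big\lceil150(2n)^K\varepsilon^{-2}\big\rceil .$$
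Let $T$ be a uniform $H\times n$ sign matrix with rows $T_h$. Define $f(h,(i,b))=-bT_{h,i}$. Under $D_y$ we then have $\mu_h=\langle T_h,y\rangle/n$.

Consider two laws for $(T,y)$.

- Under $\mathbb Q$, the vector $y$ is uniform and independent of $T$.
- Under $\mathbb P$, choose $h^*$ uniformly. Independently for each $i$, let $y_i=T_{h^*,i}$ with probability $(1+\rho)/2$ and $y_i=-T_{h^*,i}$ otherwise, where $\rho=2\varepsilon$.

*A protocol would distinguish the two laws.* For a row independent of $y$, Khintchine's inequality gives $\mathbb E|\mu_h|^p\le C_pn^{-p/2}$. Since $p>2K$, a large $C_1$ ensures
$$HC_pn^{-p/2}\le0.01(\varepsilon/4)^p,\qquad n\varepsilon^2\ge100 .$$
By the Markov and Chebyshev inequalities, Assumption 2 holds with $\mathbb P$-probability at least $0.98$. Under $\mathbb Q$, the probability that $\max_h\mu_h\ge\varepsilon$ is at most $0.01$.

Suppose that every $T$ admits a solving protocol of cost at most $B=c_2\varepsilon^{-2}$, where $c_2\le1$ is a small constant. Simulate it as in Lemma 1. Then let Alice send the row $T_{\widehat h}$ of the output $\widehat h$, and let Bob announce whether $\mu_{\widehat h}\ge\varepsilon$.

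We can fix the coins and sample inputs so that Bob accepts with $\mathbb P$-probability at least $0.65$. He accepts with $\mathbb Q$-probability at most $0.01$. The two laws of the transcript thus have total variation distance at least $0.64$.

*The transcripts are close.* Apply the counting argument of Lemma 1 to the extended transcript. Rectangles $R=\mathcal A\times\mathcal B$ of total $\mathbb Q$-probability at least $0.98$ satisfy
$$\mathbb Q(T\in\mathcal A)\ge2^{-a-n}/100,\qquad \beta:=\mathbb Q(y\in\mathcal B)\ge2^{-B-1}/100 .$$

Fix such a rectangle. Let $\nu_h$ be the law of $T_h$ given $T\in\mathcal A$. Let $\mathsf N_\rho$ be the noise operator on $\{\pm1\}^n$, and put $\phi=\mathsf N_\rho(1_{\mathcal B}/\beta)$. Then
$$\frac{\mathbb P(R)}{\mathbb Q(R)}=\frac1H\sum_h\mathbb E_{\nu_h}\phi. \tag{7}$$

Under the uniform law $\mathsf U$, the function $\phi$ has mean one. The hypercontractive inequality $\|\mathsf N_\rho\psi\|_{L^2}\le\|\psi\|_{L^{1+\rho^2}}$ [19] gives
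$$\mathbb E_{\mathsf U}(\phi-1)^2\le\beta^{-2\rho^2}-1\le0.01$$
for small $c_2$ and $\varepsilon$. Hence $\mathbb E_{\mathsf U}\min(\phi,1)\ge0.9$.

The rows of $T$ are independent. Subadditivity of entropy therefore gives
$$\sum_h\mathrm{KL}(\nu_h\,\|\,\mathsf U)\le\ln\frac1{\mathbb Q(T\in\mathcal A)}\le a+n+5\le\frac H{50}.$$
By the Pinsker and Cauchy–Schwarz inequalities, the average total variation distance between $\nu_h$ and $\mathsf U$ is at most $0.1$. Applying this to $\min(\phi,1)$ in (7) gives $\mathbb P(R)\ge0.8\,\mathbb Q(R)$.

The transcript laws are therefore at distance at most $1-0.8\cdot0.98<0.22$, a contradiction. Some $T$ requires cost greater than $c_2\varepsilon^{-2}$. Finally, $H$ and the number $2n$ of possible samples are polynomial in $1/\varepsilon$. ∎

### A.6 Proof of Theorem 4

**Lower bounds.** Given the history and the coins, after $g$ exchanges a worker's message depends only on the $K\Gamma$ samples in its ball. The proof of Lemma 1 does not require different workers to use disjoint samples. It therefore applies with $K\Gamma$ in place of $K$, without charging for the exchanges.

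Apart from Lemma 1, the proofs of Theorems 2 and 3(b) use only that $B$ calls involve at most $BKM$ samples. This remains true.

**Upper bounds.** Each ball of radius $g$ intersects the balls of at most $\Gamma^2$ centres. Greedy selection thus gives at least $M/\Gamma^2$ disjoint balls.

After a restart, the workers in each selected ball relay their samples to its centre along shortest paths. This takes $g$ exchanges and at most $K\Gamma\ell$ bits per link. Each centre then holds $K\Gamma$ independent samples and runs Algorithm 1 or 2. All other workers send zero in the AR calls.

Algorithm 1 makes $O(1+1/(M\varepsilon^2))$ restarts, so the relaying is absorbed by the bound in Theorem 1. Algorithm 2 makes $O(\log\log(4H))$ restarts, so the relaying adds $O(\ell\log H)$ bits. ∎
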